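\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{keyword}{\par{\noindent\bf Keywords:}}{}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Sharp approximability of the robust two-stage selection problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the robust two-stage selection problem, $p$ out of $n$ items must be bought. Some are bought at known costs, and the rest are bought after one of $K$ cost scenarios is revealed. The worst-case total cost is minimized. The best previous algorithm, due to Kasperski and Zieli\'nski, is randomized and has approximation ratio $O(\log K+\log n)$. For every fixed $\eps>0$ we give a deterministic polynomial algorithm with ratio
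$\max\{1+\eps,\ \ln K-\ln\ln(nK)\}$.
In particular, the problem has a polynomial time approximation scheme when $K=O(\log n)$. The bound is sharp in two respects. The coefficient of $\ln K$ cannot be lowered unless P=NP. No constant ratio is possible once $K/\log n$ is allowed to tend to infinity, unless FPT=W[1].
\end{abstract}

\begin{keyword}
robust optimization; selection problem; approximation algorithms; parameterized complexity
\end{keyword}

\section{Introduction}
\label{sintro}

An instance of \textsc{Selection} consists of a set $E=\{e_1,\dots,e_n\}$ of items with nonnegative costs and a number $p\in[n]=\{1,\dots,n\}$. The task is to buy $p$ items as cheaply as possible. This is easy when the costs are known. Suppose instead that we only have a list $\U$ of $K$ possible cost vectors, called \emph{scenarios}. In \textsc{Min-Max Selection} all $p$ items are chosen in advance, and their largest cost over $\U$ is minimized. This problem has no constant-factor approximation unless P=NP~\cite{KKZ13}, and it is approximable within $O(\log K/\log\log K)$~\cite{D13}.

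Kasperski and Zieli\'nski~\cite{KZ17} studied two models in which one may react to the scenario. In the recoverable model some of the chosen items can be exchanged. They solved it in polynomial time for interval costs, and a linear time algorithm is now known~\cite{LLW21}. The other model, \textsc{Two-Stage Selection}, is our subject. Here some items are bought at known first-stage costs, and the solution is completed once the scenario is revealed. The main result of~\cite{KZ17} for this model is a randomized $O(\log K+\log n)$-approximation algorithm, accompanied by an $\Omega(\log n)$ lower bound. That paper asks for a deterministic logarithmic approximation, and for approximation schemes when there are few scenarios.

Later work has mostly concerned other criteria and other uncertainty sets. The ratio $O(\log K+\log n)$ was extended to expected cost and conditional value at risk in~\cite{GKZ20}. Budgeted uncertainty is treated in~\cite{CGKZ18,GHW26}, and a 2-approximation for polyhedral sets given by inequalities appears in~\cite{GKZ22}. Zhou et al.~\cite{ZGDS} give an approximation scheme for a version in which an expected reward is maximized. To our knowledge, the bound of~\cite{KZ17} for a list of scenarios has not been improved. Standard cost scaling and dynamic programming, as in~\cite{ABV07,PY00}, give ratio $1+\eps$ in time $(n/\eps)^{O(K)}$, but this is polynomial only for constant~$K$.

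\paragraph{Our results}

Let $|I|$ be the size of the input. Our main result, Theorem~\ref{tmain} in Section~\ref{s2st}, is a deterministic algorithm for \textsc{Two-Stage Selection} which, for any $\eps\in(0,1]$ and any integer $N\geq1$, has ratio $\max\{1+\eps,\ln(K/N)\}$ and runs in time $2^{O(N/\sqrt\eps)}|I|^{O(1)}$. For fixed $\eps$ this gives, in polynomial time, the ratio
\[
\max\{1+\eps,\ \ln K-\ln\ln(nK)\}.
\]
Thus the randomization and the term $\log n$ are removed, and the coefficient of $\ln K$ becomes~1. For $K=O(\log n)$ the ratio drops from $O(\log n)$ to $1+\eps$. We also show that the coefficient~1 is optimal unless P=NP, and that the range $K=O(\log n)$ cannot be extended, even for an arbitrarily large constant ratio, unless FPT=W[1].

The problem contains \textsc{Set Cover} with $K$ elements. For that special case, the ratio $\ln K-\ln\ln K+O(1)$ is due to Slav\'{\i}k~\cite{S97}, and the ratio $1+\ln(K/N)$ in time $2^{O(N)}|I|^{O(1)}$ is due to Cygan et al.~\cite{CKPW08}. We follow the plan of~\cite{CKPW08}, which is to stop a greedy algorithm early and finish with an exponential one. The difficulty lies in the second step. For \textsc{Set Cover} a dynamic program stores one bit per element, whereas here each scenario has both a cost and a counter, and the counter must reach~$p$.

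In Section~\ref{smm} we develop the main tool for this step. It approximates $d$ additive quantities along a path simultaneously, in time $2^{O(d)}$ times a polynomial, for any fixed accuracy. It also gives an approximation scheme for \textsc{Min-Max Selection} with $K=O(\log n)$. For comparison, the recent scheme of Brinkop et al.~\cite{BCCJZ} for integer programs with $d$ approximately satisfied constraints is doubly exponential in~$d$.

\section{Problem formulation}
\label{sform}

We use the following notation.
\begin{itemize}
\item $C_e$ is the first-stage cost of item $e$, and $c^S_e$ is its cost under scenario $S\in\U$. These costs are nonnegative integers.
\item $b(A)=\sum_{e\in A}b_e$ for a vector $b$ and a set $A$ of its indices.
\item $Q_S(X)=\min\{c^S(Y): Y\subseteq E,\ |X\cup Y|\geq p\}$ is the cost of completing $X\subseteq E$ under~$S$.
\item $F(X)=C(X)+\max_{S\in\U}Q_S(X)$.
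\end{itemize}
The problem is
\[
\textsc{Two-Stage Selection}:\quad \opt=\min_{X\subseteq E}F(X).
\]
In~\cite{KZ17} it is required that $|X|\leq p$. This makes no difference, since a larger set can be cut down to $p$ items without increasing~$F$. Each $Q_S$ is nonincreasing under inclusion. Hence $\opt=0$ exactly when $F(\{e:C_e=0\})=0$. Our algorithms test this first, so we assume that $\opt\geq1$.

We use the linear relaxation from~\cite{KZ17}. For an integer $L\geq 1$, it has nonnegative variables $x_e$ and $y^S_e$ and the following constraints:
\begin{align*}
\mathcal{LP}(L):\quad & C\cdot x+c^S\cdot y^S\leq L, && S\in\U,\\
& x(E)+y^S(E)=p, && S\in\U,\\
& x_e+y^S_e\leq1, && e\in E,\ S\in\U,\\
& x_e=0 \text{ if } C_e>L,\quad y^S_e=0 \text{ if } c^S_e>L, && e\in E,\ S\in\U.
\end{align*}
If $L\geq\opt$, then an optimal solution with at most $p$ items, together with its cheapest completions, gives a feasible 0-1 point. All algorithms below are deterministic. By decreasing $\eps\in(0,1]$ by a factor of at most~2, we may assume that $1/\eps$ is an integer.

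\section{Robust paths and min-max selection}
\label{smm}

Let $G$ be an acyclic directed graph with $\nu\geq2$ nodes, possibly with parallel arcs. Every arc has a rational \emph{cost} and a \emph{load} in $\mathbb{Q}^d_{\geq0}$. For a path $P$, let $c(P)$ and $a(P)$ be the total cost and the total load of its arcs. A single node counts as a trivial path. We say that $P'$ is a \emph{substitute} for $P$ if the two paths have the same first and last nodes and $c(P')\leq c(P)$.

Given $M$, we seek a small family of paths in which every $P$ with $\|a(P)\|_1\leq M$ has a substitute $P'$ with $\|a(P')-a(P)\|_\infty\leq1$. The usual method keeps one path per cell of a grid, see for example~\cite{PY00}. Its errors add up when paths are joined, so the grid has to be fine. We will instead make the errors cancel. The error on each new piece is kept nearly orthogonal to the accumulated error, an idea familiar from Blackwell's approachability theorem~\cite{B56}. The few coordinates that still drift are marked as dangerous and handled separately, in the spirit of Beck~\cite{B91}.

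Assume for now that $M\geq2$ is a power of two and that every nonzero entry of an arc load is at least $1/\nu$. Put $D=2^{15}$ and $\ell=1+\log_2M$. For $i=0,\dots,\ell$ let
\[
M_i=M/2^i,\qquad m_i=\lceil\log_2\nu\rceil+18(\ell-i).
\]
Thus $M_\ell=1/2$. With $\beta=1/(2DMm_0)$ we have
\begin{equation}
\label{ebeta}
(1+\beta)^{m_0}\leq1+\frac1{DM}\leq2.
\end{equation}

The computation is organized in a tree of \emph{views}. A view is a pair $(s,\mathcal G)$, where $s\in\mathbb Z^d_{>0}$ and $\mathcal G\subseteq\mathbb Z^d_{\geq0}$ is a finite set containing~$s$. The root has level~0, with $s=(1,\dots,1)$ and $\mathcal G=\{s\}$. A view $(s,\mathcal G)$ of level $i<\ell$ has one child for each pair $(W,\lambda)$ such that
\begin{equation}
\label{echild}
W\subseteq[d],\qquad |W|\leq DM_i,\qquad \lambda\in\mathbb Z^d,\qquad \|\lambda\|_1\leq DM_i.
\end{equation}
This child $(s',\mathcal G')$ has level $i+1$ and is given by
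\[
s'_j=\begin{cases}Ds_j,&j\notin W,\\ 16Ds_j,&j\in W,\end{cases}
\qquad
\mathcal G'=\mathcal G\cup\bigl\{s',\ (s_j\lambda_j^+)_{j\in[d]},\ (s_j\lambda_j^-)_{j\in[d]}\bigr\},
\]
where $\lambda_j^\pm=\max\{\pm\lambda_j,0\}$.

Fix a view $(s,\mathcal G)$ of level $i$. In this view, the \emph{scaled load} of $P$ is $v(P)=(s_ja_j(P))_{j\in[d]}$, and the \emph{size} of $P$ is $\|v(P)\|_1=s\cdot a(P)$. Two paths $P,P'$ are \emph{$t$-close} if
\[
(1+\beta)^{-t}\,g\cdot a(P)\leq g\cdot a(P')\leq(1+\beta)^t\,g\cdot a(P)\qquad\text{for all } g\in\mathcal G.
\]
If arc-disjoint pieces of a path are replaced by $t$-close substitutes, the result is a $t$-close substitute for the whole path. The \emph{signature} of $P$ consists of its first and last nodes, the vector $\lfloor16D\,v(P)\rfloor$, and the numbers $\lfloor\log_{1+\beta}(g\cdot a(P))\rfloor$ for $g\in\mathcal G$, with $\log0=-\infty$. To \emph{square} a family of paths, we form all concatenations of two of its members, delete those of size greater than $2M_i$, and keep one cheapest path for each signature.

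We compute a family for every view, starting at the leaves.
\begin{itemize}
\item At level $\ell$, take all arcs and all trivial paths, and square $\lceil\log_2\nu\rceil$ times.
\item At level $i<\ell$, take all arcs, all trivial paths and the families of all children, and square 18 times.
\end{itemize}

\begin{lem}
\label{lsquare}
In a view of level $i$, let $R$ be a concatenation of at most $2^t$ members of the initial family, of size at most $2M_i(1+\beta)^{-t}$. After $t$ squarings the family contains a $t$-close substitute $R'$ for $R$ with $\|v(R')-v(R)\|_\infty\leq(2^t-1)/(16D)$.
\end{lem}
\begin{proof}
For $t=0$ take $R'=R$. For $t\geq1$ split $R$ into two parts, each made of at most $2^{t-1}$ members, and apply induction to both. The concatenation of the two substitutes is $(t-1)$-close to $R$. Since $s\in\mathcal G$, its size is at most $2M_i$. Its scaled load differs from $v(R)$ by at most $(2^t-2)/(16D)$ in each coordinate. The next squaring keeps a path with the same signature and no larger cost. This adds one factor $1+\beta$ and an error of at most $1/(16D)$.
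\end{proof}

The next lemma shows that the error does not grow from level to level.

\begin{lem}
\label{lkey}
In a view of level $i$, let $P$ be a path of size at most $M_i$. The family of this view contains an $m_i$-close substitute $P'$ for $P$ with $\|v(P')-v(P)\|_\infty\leq1$.
\end{lem}
\begin{proof}
We use downward induction on $i$. For $i=\ell$, Lemma~\ref{lsquare} and~(\ref{ebeta}) give an $m_\ell$-close substitute, because $P$ has fewer than $\nu$ arcs. Both paths have size at most $2M_\ell=1$. So both scaled loads lie in $[0,1]^d$, and the claim follows.

Let $i<\ell$. Throughout, $v$ refers to the given view of level $i$. Put $w=v(P)$, so that $\|w\|_1\leq M_i$. We build a substitute $R$ for $P$ in rounds, moving along $P$. Let $u$ be the scaled load of the part of $R$ built so far, minus that of the corresponding part of $P$. Let $W$ be the set of coordinates $j$ for which $|u_j|>1/8$ held at the end of some completed round. Initially $u=0$ and $W=\emptyset$. A round has three steps.
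\begin{enumerate}
\item Put $\lambda_j=0$ for $j\in W$. For $j\notin W$ let $\lambda_j$ be $Dw_ju_j$ rounded to an integer towards zero. Let $(s',\mathcal G')$ be the child given by $(W,\lambda)$.
\item Let $B$ be the longest initial segment, possibly trivial, of the remaining part of $P$ with $s'\cdot a(B)\leq M_i/2$. Append to $R$ the substitute $B'$ for $B$ which the induction hypothesis provides in this child.
\item If $B$ reaches the end of $P$, stop. Otherwise copy the next arc of $P$ to~$R$.
\end{enumerate}

Consider a round in which $(W,\lambda)$ satisfies~(\ref{echild}). It adds $h=v(B')-v(B)$ to $u$. By the induction hypothesis and the definition of $s'$,
\begin{equation}
\label{einf}
|h_j|\leq\frac1D\quad(j\notin W),\qquad |h_j|\leq\frac1{16D}\quad(j\in W).
\end{equation}
In the child, $B$ has size at most $M_i/2$ and $B'$ has size at most $2M_{i+1}=M_i$. As $s'\geq Ds$, we get
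\begin{equation}
\label{eone}
\|v(B)\|_1\leq\frac{M_i}{2D},\qquad \|h\|_1\leq\frac{3M_i}{2D}.
\end{equation}
The paths $B$ and $B'$ are $m_{i+1}$-close in the child. Applying this to the two vectors $(s_j\lambda^\pm_j)_j$ and using~(\ref{ebeta}) gives
\begin{equation}
\label{eorth}
|\lambda\cdot h|\leq\frac1{DM}\sum_j|\lambda_j|v_j(B)\leq\frac1{DM}\cdot DM_i\cdot\frac{M_i}{2D}\leq\frac{M_i}{2D}.
\end{equation}

Condition~(\ref{echild}) does hold in each of the first $4D$ rounds. Indeed, $|u_j|\leq1/8$ outside $W$, so $\|\lambda\|_1\leq DM_i/8$. For each $j\in W$, the values $|h_j|$ in the earlier rounds sum to more than $1/8$. Hence~(\ref{eone}), applied to those rounds, gives $|W|\leq8\cdot4D\cdot3M_i/(2D)=48M_i$.

We next bound $w(W)$ by means of the potential
\[
\Phi=\sum_{j\notin W}w_ju_j^2+\frac1{64}\,w(W),
\]
which is initially zero. We have $|Dw_ju_j-\lambda_j|\leq1$ for $j\notin W$, and $\lambda_j=0$ for $j\in W$. By (\ref{einf})--(\ref{eorth}), adding $h$ to $u$ therefore increases $\Phi$ by
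\[
\sum_{j\notin W}\bigl(2w_ju_jh_j+w_jh_j^2\bigr)
\leq\frac2D\bigl(|\lambda\cdot h|+\|h\|_1\bigr)+\frac{M_i}{D^2}
\leq\frac{5M_i}{D^2}.
\]
Moving a coordinate with $|u_j|>1/8$ into $W$ does not increase $\Phi$. So throughout the first $4D$ rounds,
\[
w(W)\leq64\cdot4D\cdot\frac{5M_i}{D^2}=\frac{1280M_i}{D}.
\]

Suppose that none of the first $4D$ rounds stops. In each of them, the segment $B$ together with the copied arc has size greater than $M_i/2$ in the child used in that round. These are arc-disjoint pieces of $P$, and the set $W$ only grows. Summing the sizes, with $W$ taken after round $4D$, we obtain
\[
2DM_i<D\|w\|_1+16D\,w(W)\leq(D+20480)M_i.
\]
This contradicts $D=32768$. Hence there are at most $4D$ rounds, and $R$ is a concatenation of at most $8D=2^{18}$ members of the initial family.

When a coordinate enters $W$, we have $|u_j|\leq1/8+1/D$. Afterwards $u_j$ changes by at most $1/(16D)$ per round. Therefore
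\[
\|v(R)-v(P)\|_\infty\leq\frac18+\frac1D+\frac14<\frac12.
\]
Since $\mathcal G\subseteq\mathcal G'$ for every child, $R$ is an $m_{i+1}$-close substitute for $P$. By~(\ref{ebeta}), its size is at most $(1+\beta)^{m_{i+1}}M_i\leq2M_i(1+\beta)^{-18}$. Lemma~\ref{lsquare} with $t=18$ now gives a substitute $P'$ for $R$ with a further error below $1/2$. It is $m_i$-close to $P$, because $m_i=m_{i+1}+18$.
\end{proof}

Let $|G|$ be the encoding length of the graph with its costs and loads.

\begin{lem}
\label{ltime}
The families of all views can be computed in time $2^{O(\sqrt{dM})}|G|^{O(1)}$.
\end{lem}
\begin{proof}
For nonnegative integers $m$ and $k$,
\[
\binom{m+k}{k}=\sum_{r\geq0}\binom mr\binom kr\leq\sum_{r\geq0}\frac{(mk)^r}{(r!)^2}\leq\mathrm e^{2\sqrt{mk}}.
\]
By separating positive and negative parts, we see that at most $\binom{m+2d}{2d}=2^{O(\sqrt{dm})}$ vectors in $\mathbb Z^d$ have $\ell_1$-norm at most $m$. So a view of level $i$ has $2^{O(\sqrt{dM_i})}$ children. The exponents decrease geometrically, and hence there are $2^{O(\sqrt{dM})}$ views in total.

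Now count the signatures of paths of size at most $2M_i$ in one view. The vector $\lfloor16D\,v(P)\rfloor$ takes $2^{O(\sqrt{dM})}$ values. Every $g\in\mathcal G$ is integral and satisfies $g\leq DMs$, so $g\cdot a(P)$ is zero or lies in $[1/\nu,2DM^2]$. Its rounded logarithm thus takes $O(\log(\nu M)/\beta)=O(M\log^2(\nu M))$ values. Since $|\mathcal G|\leq3\ell+1$, the number of tuples of rounded logarithms is
\[
2^{O(\log^2M+\log M\log\log(4\nu))}\leq2^{O(\log^2M+(\log\log(4\nu))^2)}\leq2^{O(\sqrt M)}\nu.
\]
Each family therefore has at most $2^{O(\sqrt{dM})}\nu^3$ members after a squaring. The total work is polynomial in this number, in the number of views, in $M$ and in~$|G|$.
\end{proof}

We can now drop the assumptions on $M$ and on the loads.

\begin{thm}
\label{tpath}
Given $G$ and an integer $M\geq1$, one can compute in time $2^{O(\sqrt{dM})}|G|^{O(1)}$ a family of paths in which every path $P$ with $\|a(P)\|_1\leq M$ has a substitute $P'$ with $\|a(P')-a(P)\|_\infty\leq1$.
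\end{thm}
\begin{proof}
Double all arc loads, and then replace the entries smaller than $1/\nu$ by zero. The new loads $\tilde a$ satisfy $0\leq2a_j(P)-\tilde a_j(P)\leq1$ for every path $P$ and every $j$. Apply Lemmas~\ref{lkey} and~\ref{ltime} to $\tilde a$, with a power of two from $[2M,4M]$ in place of $M$, and return the family of the root. If $|\tilde a_j(P')-\tilde a_j(P)|\leq1$, then $|2a_j(P')-2a_j(P)|\leq2$.
\end{proof}

\begin{cor}
\label{cminmax}
\textsc{Min-Max Selection} is approximable within $1+\eps$ in time $2^{O(K/\sqrt\eps)}|I|^{O(1)}$.
\end{cor}
\begin{proof}
A zero optimum is easy to detect. Otherwise, by trying powers of two, we may assume that we know an $L$ between the optimum and twice the optimum. Take nodes $(i,j)$ for $0\leq i\leq n$ and $0\leq j\leq p$. Join $(i-1,j)$ to $(i,j)$ by an arc of load zero, and to $(i,j+1)$, if $j<p$, by an arc of load $(2c^S_{e_i}/(\eps L))_{S\in\U}$. All arc costs are zero. Selections correspond to paths from $(0,0)$ to $(n,p)$. Theorem~\ref{tpath}, with $d=K$ and $M=2K/\eps$, gives a family containing a selection whose cost exceeds that of an optimal one by at most $\eps L/2$ in each scenario.
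\end{proof}

\section{Robust two-stage selection}
\label{s2st}

We begin with the lower bounds. Both use the reduction from \textsc{Set Cover} given in~\cite[Theorem~6]{KZ17}, which we recall. Suppose that there are $m$ sets and $K$ elements, and let $\Gamma>m$ be a penalty. Create an item of first-stage cost~1 for every set, add $m$ dummy items of first-stage cost $\Gamma$, and put $p=m+1$. Each element gives a scenario. In it, the sets not containing the element are free, and so are enough dummy items to make exactly $m$ free items. All other items cost~$\Gamma$. Then $F(X)<\Gamma$ exactly when $X$ consists of set items forming a cover, and in that case $F(X)=|X|$.

Part~(a) of the next theorem follows directly from this reduction and~\cite{DS14}. Part~(b) adapts the gap constructions for parameterized \textsc{Set Cover} of~\cite{KLM19,L19}, which use a gadget going back to Feige~\cite{F98}. We include its proof because we need a universe of logarithmic size.

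\begin{thm}
\label{thard}
The following hold for \textsc{Two-Stage Selection}.
\begin{enumerate}
\item[(a)] For every fixed $\eps\in(0,1)$, approximation within $(1-\eps)\ln K$ is NP-hard.
\item[(b)] Let $\kappa:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Unless FPT=W[1], no polynomial algorithm has a constant ratio on the instances with $K\leq\kappa(n)\log n$.
\end{enumerate}
\end{thm}
\begin{proof}
Dinur and Steurer~\cite{DS14} proved that \textsc{Set Cover} with $K$ elements is NP-hard to approximate within $(1-\eps)\ln K$. The reduction with $\Gamma=mK+1$ gives~(a).

For~(b), suppose that some integer ratio $\rho$ is achievable. In \textsc{Multicolored Clique} we are given a $k$-partite graph on $V=V_1\cup\dots\cup V_k$ and we ask for a clique with $k$ vertices. This problem is W[1]-hard for the parameter $k$~\cite{FHRV09}. We may assume that $k\geq2$ and that the graph has $m\geq 1$ edges and no isolated vertices. Put $t=2\rho\binom k2$. By~\cite{NSS95}, in time $2^{O(t)}|V|^{O(1)}$ one can construct a family $\mathcal H$ of $2^{O(t)}\log|V|$ maps $V\to[t]$ such that every set of at most $t$ vertices is mapped injectively by one of them.

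An edge $uv$ with $u\in V_i$ and $v\in V_j$ has \emph{type} $\{i,j\}$. For $\gamma\in\mathcal H$ and $\alpha\in[t]^k$, it \emph{agrees} with $(\gamma,\alpha)$ if $\gamma(u)=\alpha_i$ and $\gamma(v)=\alpha_j$. The universe consists of all pairs $(\gamma,f)$, where $\gamma\in\mathcal H$ and $f$ maps $[t]^k$ to the two-element subsets of $[k]$. There is one set for each edge. It contains $(\gamma,f)$ if, for some $\alpha$, the edge has type $f(\alpha)$ and agrees with $(\gamma,\alpha)$.

The $\binom k2$ edges of a clique $v_1\in V_1,\dots,v_k\in V_k$ form a cover, as is seen by taking $\alpha=(\gamma(v_1),\dots,\gamma(v_k))$. Conversely, take a cover with at most $\rho\binom k2$ edges, and choose $\gamma$ injective on their ends. Suppose that for every $\alpha$ there is a pair $f(\alpha)$ such that no edge of the cover has that type and agrees with $(\gamma,\alpha)$. Then $(\gamma,f)$ is uncovered, a contradiction. So for some $\alpha$ the cover has agreeing edges of all types. By injectivity these edges form a clique with $k$ vertices.

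Apply the reduction with $\Gamma>\max\{m,t\}$. It gives $n=2m$ items and $K\leq g(k)\log n$ scenarios, for a computable function $g$. If $g(k)\leq\kappa(n)$, the assumed algorithm returns a solution of cost at most $\rho\binom k2$ exactly when the clique exists. Otherwise $n$ is bounded by a computable function of $k$, and exhaustive search applies. Hence FPT=W[1].
\end{proof}

We turn to the approximation scheme. Theorem~\ref{tpath} does not apply directly, because it only approximates the number of items bought in a scenario. We will use a fractional solution in two ways. We count items relative to its rounding, which keeps the loads small. We also buy a small sample from it, which makes up for the counting errors.

Put $\delta=\eps/10$. Since $1\leq\opt\leq C(E)$, we can try all relevant powers of two and assume that $\opt\leq L\leq2\,\opt$. For a feasible point $\xi=(x,(y^S)_{S\in\U})$ of $\mathcal{LP}(L)$, write $z^S=x+y^S$ and
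\[
\phi_S(\xi)=1+\sum_{e\in E}\min\{z^S_e,1-z^S_e\}.
\]
The function $\phi_S$ is concave and takes values in $[1,n+1]$. It measures how fractional the point is under~$S$. We choose a point at which these measures are approximately proportionally fair, in the sense of~\cite{K97}.

\begin{lem}
\label{lfair}
In polynomial time one can find a feasible point $\xi$ of $\mathcal{LP}(L)$ such that $\sum_{S\in\U}\phi_S(\xi')/\phi_S(\xi)\leq6K$ for every feasible point~$\xi'$.
\end{lem}
\begin{proof}
Start with any vertex $\xi$ of $\mathcal{LP}(L)$. Maximizing the sum over $\xi'$ is a linear program, with auxiliary variables for the minima. Take an optimal vertex and put $\rho_S=\phi_S(\xi')/\phi_S(\xi)$. If $\sum_S\rho_S\leq6K$, stop. Otherwise replace $\xi$ by $(1-1/K)\xi+\xi'/K$. By concavity, $\prod_S\phi_S(\xi)$ is multiplied by at least
\[
\prod_{S}\Bigl(1-\frac1K+\frac{\rho_S}K\Bigr)\geq\Bigl(1-\frac1K\Bigr)^{K-1}\sum_S\frac{\rho_S}K>\frac6{\mathrm e}>2,
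\]
where $0^0=1$. So there are at most $K\log_2(n+1)$ updates. All the vertices used belong to one fixed polytope, so the encoding length of $\xi$ stays polynomial.
\end{proof}

Fix this point $\xi$, write $\phi_S=\phi_S(\xi)$, and let $T_S=\{e:z^S_e\geq1/2\}$. For the analysis, fix an optimal solution $X^*$ with cheapest completions $Y^*_S\subseteq E\setminus X^*$, such that each $Z^*_S=X^*\cup Y^*_S$ has exactly $p$ items. Put $\Delta_S=z^S(E\setminus Z^*_S)$.

\begin{lem}
\label{ldist}
For every $S$ we have $|Z^*_S\triangle T_S|\leq4\Delta_S$ and $\phi_S\leq1+2\Delta_S$. Moreover, $\sum_{S\in\U}\Delta_S/\phi_S\leq6K$.
\end{lem}
\begin{proof}
Both $z^S$ and the incidence vector of $Z^*_S$ have sum $p$, so their $\ell_1$-distance is $2\Delta_S$. Each item of $Z^*_S\triangle T_S$ contributes at least $1/2$ to this distance, and every item $e$ contributes at least $\min\{z^S_e,1-z^S_e\}$. This proves the first two inequalities. The midpoint $\xi'$ of $\xi$ and the optimal 0-1 point is feasible and has $\phi_S(\xi')=1+\Delta_S$. So the third inequality follows from Lemma~\ref{lfair}.
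\end{proof}

The sample is drawn from the standard pairwise independent space, as in~\cite{L86}. Take a prime $q$ with $4n/\delta\leq q\leq8n/\delta$. Let $\mathcal X$ be the list of the $q^2$ sets
\[
X_0=\bigl\{e_i:\ (\alpha_0+\alpha_1i)\bmod q<\lfloor\delta x_{e_i}q\rfloor\bigr\},\qquad \alpha_0,\alpha_1\in\{0,\dots,q-1\}.
\]
For a given $X_0$, put $\pi^S_e=1$ if $e\in X_0$ and $\pi^S_e=\delta y^S_e$ otherwise. Call the scenario $S$ \emph{safe} if
\begin{equation}
\label{esafe}
\pi^S(E\setminus Z^*_S)\geq\delta\phi_S/24,
\end{equation}
and \emph{tight} otherwise.

\begin{lem}
\label{lsample}
Some $X_0\in\mathcal X$ satisfies $C(X_0)\leq3\delta L$ and $\sum_{S\text{ tight}}\Delta_S\leq48K/\delta$.
\end{lem}
\begin{proof}
Choose $\alpha_0,\alpha_1$ independently and uniformly. The events $e\in X_0$ are pairwise independent, with probabilities between $\delta x_e-\delta/(4n)$ and $\delta x_e$. In particular, $\mathbf E[C(X_0)]\leq\delta L$.

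We claim that $\Delta_S\Pr[S\text{ is tight}]\leq16/\delta$ for every $S$. This is clear if $\Delta_S<1$, so let $\Delta_S\geq1$. Then $\phi_S\leq3\Delta_S$, and $S$ is safe whenever $\pi^S(E\setminus Z^*_S)\geq\delta\Delta_S/8$. If $y^S(E\setminus Z^*_S)\geq\Delta_S/2$, this always holds, as $\pi^S\geq\delta y^S$. Otherwise $x(E\setminus Z^*_S)\geq\Delta_S/2$. The variable $|X_0\setminus Z^*_S|$ then has mean $\mu\geq\delta\Delta_S/2-\delta/4\geq\delta\Delta_S/4$ and variance at most $\mu$. By Chebyshev's inequality,
\[
\Pr[S\text{ is tight}]\leq\Pr\bigl[|X_0\setminus Z^*_S|<\mu/2\bigr]\leq\frac4\mu\leq\frac{16}{\delta\Delta_S}.
\]
This proves the claim. By Markov's inequality, each of the two bounds in the lemma fails with probability at most~$1/3$.
\end{proof}

The algorithm does not know which scenarios are tight, so it tries all $2^K$ possibilities. Given $X_0$ and the set of tight scenarios, it builds a graph $G$ on the nodes $0,\dots,n$, with $2^K+1$ parallel arcs from $i-1$ to $i$. One of these arcs has cost $C_{e_i}$ and stands for buying $e_i$ in the first stage. The others have cost zero and correspond to the subsets of $\U$. Such an arc stands for buying $e_i$ in the second stage under exactly the scenarios of that subset. A path from $0$ to $n$ thus describes a set $X$ and sets $Y_S\subseteq E\setminus X$, and its cost is $C(X)$. Write $Z_S=X\cup Y_S$, and define
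\[
b^S_e=\begin{cases}2&\text{if $S$ is tight},\\ 48(1-\pi^S_e)/(\delta\phi_S)&\text{if $S$ is safe}.\end{cases}
\]
The load of the path has three coordinates for each scenario:
\begin{equation}
\label{eload}
\frac{c^S(Y_S)}{\delta L},\qquad b^S(Z_S\setminus T_S),\qquad b^S(T_S\setminus Z_S).
\end{equation}
Each of these is a sum of nonnegative terms, one per item, and the term of $e_i$ depends only on the arc chosen from $i-1$ to $i$. These terms are the arc loads. The scheme is summarized in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Approximation scheme for \textsc{Two-Stage Selection}.}\label{alg}
\begin{algorithmic}[1]
\FOR{each power of two $L\leq2C(E)$ for which $\mathcal{LP}(L)$ is feasible}
\STATE compute the point $\xi$ of Lemma~\ref{lfair} and the list $\mathcal X$
\FOR{each $X_0\in\mathcal X$ and each choice of the tight scenarios}
\STATE build $G$ and apply Theorem~\ref{tpath} with $d=3K$ and $M=1537K/\delta$
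\STATE for each path from $0$ to $n$ in the family, with first-stage set $X$, record $X\cup X_0$
\ENDFOR
\ENDFOR
\RETURN a recorded set with the smallest value of $F$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{tscheme}
Algorithm~\ref{alg} finds a $(1+\eps)$-approximate solution to \textsc{Two-Stage Selection} in time $2^{O(K/\sqrt\eps)}|I|^{O(1)}$.
\end{thm}
\begin{proof}
There are $2^K(|I|/\eps)^{O(1)}$ graphs, each of encoding length $2^K(|I|/\eps)^{O(1)}$, and $\sqrt{dM}=O(K/\sqrt\eps)$. The time bound follows from Theorem~\ref{tpath}.

Consider the iteration with $\opt\leq L\leq2\,\opt$, with $X_0$ as in Lemma~\ref{lsample}, and with the correct tight scenarios. By Lemmas~\ref{ldist} and~\ref{lsample}, the load of the path describing $X^*$ and the sets $Y^*_S$ has $\ell_1$-norm at most
\[
\frac K\delta+\sum_{S\text{ tight}}8\Delta_S+\sum_{S\text{ safe}}\frac{192\Delta_S}{\delta\phi_S}
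\leq(1+384+1152)\frac K\delta=M.
\]
So the family contains a path with $C(X)\leq C(X^*)$ on which each quantity in~(\ref{eload}) is within~1 of its value at the optimum. In particular, $c^S(Y_S)\leq c^S(Y^*_S)+\delta L$ for every $S$. We will use the identity
\[
b^S(Z_S)=b^S(T_S)+b^S(Z_S\setminus T_S)-b^S(T_S\setminus Z_S).
\]

If $S$ is tight, the last two quantities in~(\ref{eload}) are even integers, so they equal their values at the optimum. The identity gives $|Z_S|=|Z^*_S|=p$.

If $S$ is safe, the identity gives $b^S(Z_S)\geq b^S(Z^*_S)-2$. Multiply this by $\delta\phi_S/48$, add $\pi^S(E)$ to both sides, and use~(\ref{esafe}). We obtain
\[
|Z_S|+\pi^S(E\setminus Z_S)\geq p+\pi^S(E\setminus Z^*_S)-\delta\phi_S/24\geq p.
\]
With $A=E\setminus(Z_S\cup X_0)$ and $r=p-|Z_S\cup X_0|$, this says that $\delta y^S(A)\geq r$. The entries of $\delta y^S$ lie in $[0,1]$. Hence, if $r>0$, the $r$ cheapest items of $A$ under $S$ cost at most $\delta\,c^S\cdot y^S\leq\delta L$ in total, and they complete the solution.

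In both cases $Q_S(X\cup X_0)\leq c^S(Y^*_S)+2\delta L$. Together with $C(X_0)\leq3\delta L$, this gives
$F(X\cup X_0)\leq\opt+5\delta L\leq(1+\eps)\opt$.
\end{proof}

When $K$ is large, we first deal with most scenarios greedily. The proof of the next lemma turns the relaxation into a set multicover problem. Buying the large coordinates outright is a standard step for covering problems with multiplicity constraints, see~\cite{KY05}.

\begin{lem}
\label{lgreedy}
Given a rational $N$ with $0<N\leq K$, one can find in polynomial time a set $\hat X$ such that $C(\hat X)\leq(\ln(K/N)+5)\opt$, and $Q_S(\hat X)\leq3\,\opt$ for all but at most $N$ scenarios.
\end{lem}
\begin{proof}
By binary search, find the least positive integer $L$ for which $\mathcal{LP}(L)$ is feasible. Then $L\leq\opt$. Take a feasible point. If two items satisfy $0<y^S_e<1-x_e$ for the same $S$, shift $y^S$ from the dearer to the cheaper until one of them reaches a bound. We may therefore assume that each scenario has at most one such item. Define
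\[
X_1=\{e:x_e\geq1/2\},\qquad Y_S=\{e\notin X_1:y^S_e>0\},\qquad A_S=E\setminus(X_1\cup Y_S).
\]
Then $C(X_1)\leq2L$. All items of $Y_S$ have $y^S_e>1/2$, except possibly one, which costs at most $L$. Hence $c^S(Y_S)\leq3L$. Put $r_S=p-|X_1\cup Y_S|$. Since $y^S$ vanishes on $A_S$, the constraints of $\mathcal{LP}(L)$ give $x(A_S)\geq r_S$. Say that a set $X$ \emph{serves} $S$ if $|X\cap A_S|\geq r_S$. In that case $Q_S(X_1\cup X)\leq c^S(Y_S)\leq3L$.

If $X$ serves $S$, put $\psi_S(X)=0$. Otherwise $r_S\geq1$, and we put
\[
\psi_S(X)=\binom m2\Big/\binom{2r_S}2,\qquad\text{where } m=2r_S-|X\cap A_S|\geq r_S+1.
\]
In the second case $1\geq\psi_S(X)\geq(r_S+1)/(4r_S-2)>1/4$. Adding an item of $A_S\setminus X$ then lowers $\psi_S$ by at least $2\psi_S(X)/m$. Also $x_e<1/2$ on $A_S$, so
\[
x(A_S\setminus X)\geq r_S-|X\cap A_S|/2=m/2.
\]
No $\psi_S$ increases when an item is added. The sum $\Psi=\sum_S\psi_S$ therefore satisfies
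\[
\sum_{e\notin X}x_e\bigl(\Psi(X)-\Psi(X\cup\{e\})\bigr)\geq\Psi(X).
\]
As $C\cdot x\leq L$, it follows that whenever $\Psi(X)>0$ there is an item $e\notin X$ with $x_e>0$ and
\[
\Psi(X\cup\{e\})\leq(1-C_e/L)\Psi(X).
\]

Start with $X=\emptyset$, and add such items as long as more than $N$ scenarios are unserved. At all times $\Psi(X)\leq K\mathrm e^{-C(X)/L}$. Before the last addition, if there is one, we have $\Psi(X)>N/4$ and so $C(X)\leq L\ln(4K/N)$. The last item has $x_e>0$, so it costs at most $L$. The set $\hat X=X_1\cup X$ thus has cost at most $(\ln(K/N)+\ln4+3)L$, which proves the lemma.
\end{proof}

With $N=1/2$, this lemma alone gives a simple deterministic $(\ln K+9)$-approximation. Combining it with the approximation scheme gives the main result.

\begin{thm}
\label{tmain}
For every $\eps\in(0,1]$ and every integer $N\geq1$, \textsc{Two-Stage Selection} is approximable deterministically within $\max\{1+\eps,\ \ln(K/N)\}$ in time $2^{O(N/\sqrt\eps)}|I|^{O(1)}$. In particular, for fixed $\eps$ and $nK\geq2$, it is approximable in polynomial time within
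\[
\max\{1+\eps,\ \ln K-\ln\ln(nK)\}.
\]
\end{thm}
\begin{proof}
Put $N'=2^{15}N$. If $K\leq N'$, use Theorem~\ref{tscheme}. Otherwise compute $\hat X$ by Lemma~\ref{lgreedy} with the parameter $N'$. Let $\U'$ be the set of scenarios with $Q_S(\hat X)>3L$, where $L\leq\opt$ is the value used in its proof. These scenarios are unserved, so $|\U'|\leq N'$. The instance restricted to $\U'$ has optimum at most $\opt$. Apply Theorem~\ref{tscheme} to it with accuracy~1. In time $2^{O(N)}|I|^{O(1)}$ we get a set $X'$ with $C(X')\leq2\,\opt$ and $Q_S(X')\leq2\,\opt$ for $S\in\U'$. If $\U'$ is empty, take $X'=\emptyset$. Since every $Q_S$ is nonincreasing and $\ln2^{15}>10$,
\[
F(\hat X\cup X')\leq\bigl(\ln(K/N')+5+2+3\bigr)\opt\leq\ln(K/N)\,\opt.
\]
For the last statement take $N=\lceil\ln(nK)\rceil$.
\end{proof}

\section{Conclusions and open problems}

We have shown that the best polynomial time ratio for \textsc{Two-Stage Selection}, as a function of the number of scenarios, is $(1+o(1))\ln K$ unless P=NP. It is attained deterministically. For polynomially many scenarios this gives the deterministic $O(\log n)$-approximation asked for in~\cite{KZ17}. We have also found where constant ratios stop being possible. There is an approximation scheme for $K=O(\log n)$, and under FPT$\neq$W[1] there is no constant ratio beyond this range.

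Some questions remain. When $K$ is a fixed power of $\log n$ with exponent greater than one, our ratio is $O(\log\log n)$, while Theorem~\ref{thard} only excludes constants. The absolute constants in Theorem~\ref{tpath} are very large, so the scheme is of theoretical interest, and a practical version would be useful. Finally, we do not know whether the recoverable model of~\cite{KZ17} has an approximation scheme for logarithmically many scenarios.

\end{document}
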